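# Nested Sparse Prefix Caching: One Eviction Order for Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse prefix caching stores the recurrent state of an LLM at a few positions of a cached prefix and replays the remaining tokens on a hit. The best positions depend on the checkpoint budget. When the budget falls, a server can delete a checkpoint for free, but it cannot move one without recomputation. We ask how much memory this restriction costs.

The answer is a factor of two. For every prefix trie and every overlap distribution, the first $2M-1$ checkpoints of the greedy order cause no more recomputation than the optimal $M$ checkpoints, simultaneously for all $M$. The general theory of incremental medians gives the factor $4$, or $e$ with randomization. The bound $2M-1$ cannot be lowered at even one budget without being raised at a smaller one. This holds already on a single prefix, and even if any constant-factor increase in recomputation is allowed. On tries, randomization does not help either. If the server starts from an optimal placement on a trie with $\Lambda$ leaves, the exact requirement becomes $2M+\Lambda-1$, and deleting the least valuable checkpoint attains it. On a single prefix, the whole greedy order can be computed in $O(N\log N)$ time and learned from one sample for all budgets at once.

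## 1 Introduction

A recurrent layer can continue a computation from one saved state. Shirokikh and Nikolenko [1] use this to cache a prefix sparsely. They save $M$ states along $N$ tokens, and each request replays the tokens between its deepest usable checkpoint and the end of its overlap. For a given overlap distribution, their dynamic program finds the minimum expected recomputation $V_M$ in $O(NM)$ time.

This placement is tied to one value of $M$. In a running server, checkpoints compete for memory with active requests and with other entries, and recent systems thin them out under pressure [3, 4]. The optimal set for a smaller budget is usually not a subset of the optimal set for a larger one. Switching between them requires extra prefill just when the server is short of resources.

A policy that only deletes is an ordering of the positions: with $k$ slots, it keeps the first $k$. Our question is how many slots one fixed order needs in order to match $V_M$ for every $M$. We answer it on an arbitrary trie, where all cached entries share one budget.

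**Our contributions.**

1. We prove that the greedy order matches $V_M$ with $2M-1$ slots on every trie (Theorem 1).
2. We prove that this is optimal. No order improves the function $2M-1$, even on a single prefix (Theorem 2). On tries, neither randomization nor lower-order slack reduces the factor $2$ (Theorem 3).
3. We determine the exact cost of starting from an optimal placement. It is $2M$ slots on a single prefix, plus one slot for each further leaf of the trie (Theorem 4).
4. On a single prefix, we compute the entire order in $O(N\log N)$ time (Theorem 5). We also give a plug-in guarantee for all budgets at once, which improves the $N^{3/2}/\sqrt n$ error of [1] for $n$ samples to $\widetilde O(N/\sqrt{Mn}+N/n)$ (Theorem 6).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results, Section 5 lists what remains open, and Appendix A contains the proofs.

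## 2 Related Work

**Hybrid-model prefix caching.** Marconi [2] studies admission and eviction for hybrid models. Our cost model comes from [1], which optimizes placement at a fixed budget. HiState [3] removes intermediate checkpoints using a score that combines recency with the recomputation caused by the removal. Premix [4] prices restore points by their replay time and proves a competitive bound for a class of agentic workloads at fixed capacity. Our benchmark is different: one order is compared with the optimal placement at every capacity.

**Incremental medians.** Checkpoint placement on a trie is a $k$-median problem on a directed tree [5]. Nested median solutions were introduced by Mettu and Plaxton [6]; see also [7]. The closest result to ours is due to Chrobak, Kenyon, Noga and Young [8]. For arbitrary service costs, they construct nested sets whose $M$-th member has cost at most $V_M$ and size at most $4M$, or expected size at most $eM$. Their sets are unions of optimal solutions at geometrically growing budgets, and both constants are optimal for general instances. We adopt their criterion. To our knowledge, $4$ and $e$ were also the best bounds available for paths and trees.

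**Greedy insertion and deletion.** Submodularity [9] bounds the excess cost of $k$ greedy checkpoints over $V_M$ by $(1-1/M)^k$ times the optimal savings. For $M\ge2$ this never reaches zero, and at $k=2M$ it can be far larger than $V_M$. The bicriteria bounds of Hsu and Telgarsky [10] for greedy clustering are also approximate. Greedy deletion was analyzed for metric $k$-median in [11], where it gives a logarithmic approximation in cost. Both of our greedy bounds reach the optimal cost exactly.

**Covering and hypervolume formulations.** Writing a location problem on a tree as a covering problem is a classical technique [12], which we use in Lemma 1. On a single prefix, the savings equal the area of a union of rectangles anchored at the origin. Placement is then two-dimensional hypervolume subset selection, for which Guerreiro, Fonseca and Paquete [13] compute $k$ greedy steps in $O(N(k+\log N))$ time. Theorem 5 removes the dependence on $k$.

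## 3 Problem Formulation

A trie $\mathcal T$ has a root $0$, representing the empty prefix, and $N$ further nodes, one per cached token. Let $\Lambda$ be its number of leaves and $|v|$ the depth of node $v$. A *single prefix* is the path $0,1,\dots,N$.

The overlap of a request ends at a random non-root node $T$ with law $p$. For a set $C$ of non-root nodes, let $\ell(t;C)$ be the deepest node of $C\cup\{0\}$ on the path from $0$ to $t$, including $t$. Following [1], define

$$
r(t;C)=|t|-|\ell(t;C)|,\qquad R(C)=\sum_t p_t\,r(t;C),\qquad V_M=\min_{|C|\le M}R(C).
$$

As in [1], the budget counts recurrent states only.

**Retention orders.** An *order* is a listing $s_1,\dots,s_N$ of the non-root nodes. With $k$ slots it keeps $S_k=\{s_1,\dots,s_k\}$, and we put $S_k=S_N$ for $k>N$. Eviction proceeds from the end of the list.

**Remark 1 (Extra slots are necessary).** Divide a prefix into three segments of lengths $B^3,B,1$. Give their last tokens the unnormalized weights $1,B,B^3$.

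One checkpoint at the end of the middle segment costs $2B^3$, while one outside that segment costs at least $B^4$. Two checkpoints at the ends of the outer segments cost $B^2$, while any pair that meets the middle segment costs at least $B^3$. Every order therefore has $R(S_M)/V_M\ge B/2=\Omega(N^{1/3})$ for $M=1$ or $M=2$.

**Connected costs.** Call a cost function *connected* if it has the form

$$
R(C)=\sum_{I\in\mathcal I:\ I\cap C=\emptyset}w(I),
$$

where $w\ge0$ and every $I\in\mathcal I$ is a nonempty connected set of non-root nodes.

**Lemma 1 (Covering form).** *Expected recomputation is a connected cost. So is $\sum_t p_t\,\varphi_t(r(t;C))$, for any nondecreasing functions $\varphi_t$ with $\varphi_t(0)=0$.*

The general form includes position-dependent replay times and the probability of missing a latency target.

**Block boundaries.** Suppose checkpoints are allowed only at certain nodes. Join each allowed node to its nearest allowed proper ancestor, or to the root if there is none. The sets in Lemma 1 are ancestor-to-descendant paths, and their allowed nodes again form paths in this new tree. Sets with no allowed node contribute a constant. Our upper bounds for connected costs therefore also hold against the optimum under the same restriction.

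## 4 Theoretical Analysis

Table 1 summarizes the memory bounds. All proofs are in Appendix A.

*Table 1. Slots sufficient to match $V_M$ for every $M$, using deletions only.*

| Strategy | Topology | Slots |
|---|---|---|
| Unions of optimal sets [8] | any trie | $4M$ |
| Randomized unions [8] | any trie | $eM$ in expectation |
| Least-loss eviction from an optimum (Theorem 4) | single prefix | $2M$ |
| Least-loss eviction from an optimum (Theorem 4) | $\Lambda$ leaves | $2M+\Lambda-1$ |
| Greedy order (Theorem 1) | any trie | $2M-1$ |

### 4.1 Optimal retention orders

**Greedy retention.** The *gain* of a node $v$ is $\Delta(v\mid C)=R(C)-R(C\cup\{v\})$. Starting from $G_0=\emptyset$, obtain $G_{k+1}$ by adding to $G_k$ a new node of largest gain. Ties are broken arbitrarily.

**Theorem 1 (The greedy order matches every optimum).** *For every trie, every connected cost and every $M\ge1$,*

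$$
R(G_{2M-1})\le V_M .
$$

The proof compares each greedy step with a cut in the subtree spanned by an optimal set. The cut either removes an optimal checkpoint or separates optimal checkpoints from one another. After at most $2M-1$ cuts, nothing remains.

**Remark 2 (Medians on tree metrics).** Balls in a tree metric are connected, so the usual $k$-median and $k$-means objectives with centers at the vertices of a tree are connected costs. To see this, attach a dummy root, list the distinct distances from each client, and weight each ball by the increase in loss up to the next distance. Theorem 1 thus improves the factor $4$ of [8] to $2$ for these problems too.

**Lower bounds.** An order that is approximately as good as greedy at all smaller budgets cannot save even one slot at the next budget.

**Theorem 2 (The bound $2M-1$ cannot be improved on a single prefix).** *Let $K\ge2$ be an integer and let $\rho\ge1$. There is an overlap law on a single prefix of length $N\le\lceil6K^2\rho\rceil^{K2^K}$ such that every order with*

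$$
R(S_{2M-1})\le\rho V_M\quad\text{for all }1\le M<K
$$

*has $R(S_{2K-2})>\rho V_K$.*

Given $1\le\alpha<2$, choose $K>1/(2-\alpha)$. Then $\lfloor\alpha M\rfloor\le2M-1$ for all $M$, and $\lfloor\alpha K\rfloor\le2K-2$. With $\alpha M$ slots, every order therefore loses a factor $N^{\Omega_\alpha(1)}$ in recomputation at some budget on these instances. With $2M$ slots, the greedy order loses nothing.

Theorem 2 counts individual slots, so one might hope to avoid it with a few spare slots or with randomization. On tries, both fail.

**Theorem 3 (Randomization and additive slack do not help).** *For all integers $L\ge1$ and reals $\rho\ge1$, $\varepsilon>0$, there is a binary trie, with overlap uniform on its leaves, that has the following property. Every random chain $C_0\subseteq\dots\subseteq C_{L-1}$ with $\mathbb E\,R(C_i)\le\rho V_{2^i}$ for all $i$ satisfies*

$$
\sum_{i=0}^{L-1}\frac{\mathbb E|C_i|-(2^{i+1}-1)}{2^{i+1}}\ \ge\ -\varepsilon .
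$$

The greedy sizes $|C_i|=2\cdot2^i-1$ make every term zero. An instance-independent size bound $\alpha M+o(M)$ with $\alpha<2$ would send the sum to $-\infty$ as $L$ grows, so no such bound exists.

### 4.2 Shrinking an optimal placement

A server may prefer to hold an exactly optimal set $A$ at its normal budget $M_0$, so that $|A|=M_0$ and $R(A)=V_{M_0}$. Dense caching is the special case $M_0=N$.

**Least-loss eviction.** Put $A_k=A$ for $k\ge M_0$. For $k\le M_0$, obtain $A_{k-1}$ from $A_k$ by deleting a checkpoint whose removal increases $R$ the least.

**Theorem 4 (Exact cost of starting from an optimum).**

1. *For every trie with $\Lambda$ leaves, every connected cost, every optimal set $A$ and every $1\le M\le M_0$,*
$$
R(A_{2M+\Lambda-1})\le V_M .
$$
2. *No deletion rule guarantees fewer slots. For all $M,\Lambda\ge1$ and $\rho\ge1$, there are a trie with $\Lambda$ leaves and an overlap law such that every proper subset of every optimal set of size $2M+\Lambda-1$ has expected recomputation greater than $\rho V_M$.*

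On a single prefix, the output of the dynamic program in [1] can thus be thinned at a cost of only one slot more than the greedy order. The situation changes when one document has many cached continuations. An optimal placement at a large budget may then hold no checkpoint near the branching point, and no later deletion can repair this.

### 4.3 Computing the order

On a trie, $\Delta(v\mid C)$ equals $r(v;C)$ times the probability that $T$ lies in the subtree of $v$ with no checkpoint on the path from $v$ to $T$. Two traversals compute all gains, so $k$ greedy steps take $O(Nk)$ time. On a single prefix, all $N$ steps can be done in nearly linear time.

**Theorem 5 (All budgets in nearly linear time).** *For expected recomputation on a single prefix, a complete greedy order can be computed with $O(N\log N)$ arithmetic operations and comparisons.*

### 4.4 Empirical histograms

Write $R_q$ for expected recomputation under a law $q$. We keep $V_M$ for the optimum under the true law $p$.

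**Theorem 6 (One sample serves every budget).** *On a single prefix, let $\hat p$ be the empirical law of $n$ i.i.d. overlaps, and let $\widehat G_k$ be its greedy sets. For $\delta\in(0,1)$, put $\eta=\ln(2N^2/\delta)/n$. With probability at least $1-\delta$, for all $M\ge1$,*

$$
\sqrt{R_p(\widehat G_{2M-1})}\le\sqrt{V_M}+2\sqrt{N\eta},
$$

*and hence*

$$
R_p(\widehat G_{2M-1})-V_M\le4N\sqrt{\frac{\eta}{M+1}}+4N\eta .
$$

*The same bounds hold for an optimal $M$-checkpoint set for $\hat p$.*

## 5 Conclusion

Giving up the ability to move checkpoints costs exactly a factor of two in memory in the worst case. The greedy order attains this factor on every trie. Least-loss eviction from an optimal placement attains it on a single prefix, but needs one more slot for each additional leaf.

These results are theoretical, and we report no serving experiments. They assume a fixed overlap law and do not charge for attention KV storage, or for rebuilding checkpoints when the budget grows again.

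Theorem 3 uses branching. We have not determined whether randomization or additive slack can reduce the factor $2$ on a single prefix with linear replay cost. The worst-case loss with no extra slots is also open, beyond the $\Omega(N^{1/3})$ bound of Remark 1.

## A Proofs

For a family $\mathcal F\subseteq\mathcal I$, write $w(\mathcal F)$ for its total weight. The lower bounds compare costs only by ratios, so their request weights need not sum to one.

### A.1 The greedy order

**Proof of Lemma 1.** Let $u$ be a non-root ancestor of $t$, possibly $t$ itself. Let $[u,t]$ be the set of nodes on the path from $u$ to $t$, and let $j$ be its size. This set misses $C$ exactly when $j\le r(t;C)$. Give it weight $p_t(\varphi_t(j)-\varphi_t(j-1))\ge0$. For fixed $t$, the weights of the missed sets telescope to $p_t\varphi_t(r(t;C))$. Expected recomputation is the case $\varphi_t(j)=j$. ∎

**Proof of Theorem 1.** Fix a set $O$ with $1\le|O|\le M$ and $R(O)=V_M$. We construct auxiliary node sets $\emptyset=D_0\subset D_1\subset\cdots$, which may contain the root. Let

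$$
\mathcal F_k=\{I\in\mathcal I:\ I\cap O\ne\emptyset,\ I\cap D_k=\emptyset\}.
$$

Call a component $H$ of $\mathcal T-D_k$ *live* if it meets $O$, and put

$$
\Phi_k=\sum_{H\text{ live}}\bigl(2|H\cap O|-1\bigr).
$$

We maintain three invariants:

- (a) every member of $\mathcal F_k$ misses $G_k$;
- (b) $R(G_k)\le R(O)+w(\mathcal F_k)$;
- (c) $\Phi_k\le2M-1-k$.

They hold for $k=0$, with equality in (b). Suppose they hold for some $k<N$ with $\Phi_k>0$, and let $s$ be the next greedy node. We choose a node $z$ as follows.

*Case 1: $s$ lies in a live component $H$.* Let $H'\subseteq H$ be the smallest subtree containing $H\cap O$, and let $z$ be the node of $H'$ nearest to $s$. Every path from $s$ to $H'$ passes through $z$. A member of $\mathcal F_k$ that contains $s$ is connected, lies in $H$ and meets $H\cap O$. It therefore contains $z$.

*Case 2: $s$ lies in no live component.* Every member of $\mathcal F_k$ lies in a live component, so none contains $s$. Let $z$ be any node of $O\setminus D_k$.

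Set $D_{k+1}=D_k\cup\{z\}$. In both cases, every member of $\mathcal F_k$ containing $s$ also contains $z$. This proves (a) for $k+1$.

The members of $\mathcal F_k\setminus\mathcal F_{k+1}$ contain $z$ and, by (a), miss $G_k$. If there are any, then $z$ is a non-root node outside $G_k$, and their total weight is at most $\Delta(z\mid G_k)$. The greedy choice therefore gives

$$
w(\mathcal F_k)-w(\mathcal F_{k+1})\le\Delta(s\mid G_k)=R(G_k)-R(G_{k+1}),
$$

which proves (b).

For (c), let the live component containing $z$ have $m$ nodes of $O$. It contributes $2m-1$ to $\Phi_k$. Suppose that removing $z$ splits it into $q$ live components and possibly some others.

- If $z\in O$, the live components contribute $2(m-1)-q\le2m-2$.
- If $z\notin O$, we are in Case 1. All leaves of $H'$ belong to $O$, so $z$ has at least two neighbors in $H'$, and each leads to a node of $O$. Hence $q\ge2$, and the contribution is $2m-q\le2m-2$.

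This proves (c).

Since $\Phi_k\ge0$, the construction stops at some $k\le2M-1$, with $k=N$ or $\Phi_k=0$. If $k=N$, then $R(G_k)=0$. If $\Phi_k=0$, then $O\subseteq D_k$, so $\mathcal F_k$ is empty and (b) gives $R(G_k)\le V_M$. Finally, $R(G_{2M-1})\le R(G_k)$. ∎

### A.2 Lower bounds

**Proof of Theorem 2.** Put $B=\lceil6K^2\rho\rceil$ and $x_K=y_K=1$. For $j=K-1,\dots,1$, define

$$
y_j=B^jx_{j+1},\qquad x_j=By_j^2 .
$$

The prefix consists of consecutive segments

$$
X_1,\ Y_1,\ X_2,\ Y_2,\ \dots,\ X_{K-1},\ Y_{K-1},\ X_K,
$$

with $|X_j|=x_j$ and $|Y_j|=y_j$. These lengths decrease along the prefix.

There is one request at the last token of each segment. For $j<K$, the request of $X_j$ has weight $x_{j+1}/x_j$, and the request of $Y_j$ has weight $y_j/x_j$. The request of $X_K$ has weight $1$. All weights are at most $1$.

The recurrence gives $\log_Bx_1=\sum_{j<K}2^{j-1}(2j+1)\le K2^K-1$. Hence $N\le2Kx_1\le B^{K2^K}$.

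*Step 1: $\rho V_M<y_M$ for all $1\le M\le K$.* For $M<K$, put checkpoints at the ends of $X_1,\dots,X_{M-1}$ and $Y_M$. The nonzero costs are as follows.

- For $j<M$, the request of $Y_j$ costs $y_j^2/x_j=1/B$.
- The request of $X_M$ replays $X_M$ and, if $M>1$, also $Y_{M-1}$. It costs at most $(1+B^{M-1})x_{M+1}\le2y_M/B$.
- At most $2K$ requests lie after $Y_M$. Each replays at most $2Kx_{M+1}\le2Ky_M/B$ tokens.

Thus $V_M\le(K+2+4K^2)y_M/B\le5K^2y_M/B<y_M/\rho$. For $M=K$, checkpoints at the ends of $X_1,\dots,X_K$ cost $(K-1)/B<y_K/\rho$.

*Step 2: constraints on a set $C$ with $R(C)<y_M$.*

- (i) $C$ meets $X_j$ for every $j<M$. Otherwise the request of $X_j$ costs at least $x_{j+1}\ge x_M\ge y_M$.
- (ii) If $M<K$, then $C$ meets $X_M\cup Y_M$. Otherwise the request of $Y_M$ replays $X_M$, at cost $y_M$.
- (iii) If $M<K$, then $C$ meets $Y_M$ or a later segment. Otherwise the request of $X_K$ replays $Y_M$, at cost $y_M$.
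- (iv) If $M=K$, then $C$ meets $X_K$. Otherwise the request of $X_K$ costs at least $1=y_K$.

*Step 3: the order is forced.* Take an order satisfying the hypothesis. We show by induction on $M<K$ that $S_{2M-1}$ meets each of $Y_1,\dots,Y_M$.

By Step 1, conditions (i)–(iii) apply to $S_{2M-1}$. By (i), nestedness and the induction hypothesis, this set meets all $2M-2$ segments before $X_M$. At most one of its checkpoints lies elsewhere. That checkpoint must satisfy both (ii) and (iii), so it lies in $Y_M$.

Consequently $S_{2K-2}\supseteq S_{2K-3}$ meets all $K-1$ segments $Y_j$. It cannot also meet all $K$ segments $X_j$. By (i) and (iv), $R(S_{2K-2})\ge y_K>\rho V_K$. ∎

**Proof of Theorem 3.** The construction is a trie analogue of the bidding instances in [8], with bids restricted to powers of two.

Choose an integer $B\ge1+L\rho/\varepsilon$. Arrange segments in a complete binary tree with levels $0,\dots,L$. Level $i$ has $2^i$ segments of $B^{L-i}$ tokens each. The level-$0$ segment starts below the root, and two child segments start below the end of each segment of level less than $L$.

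Checkpoints at the ends of all level-$i$ segments give

$$
V_{2^i}\le\sum_{j=i+1}^{L}B^{L-j}\le\frac{B^{L-i}}{B-1}.
$$

For $i<L$, let $n_i$ be the number of level-$i$ segments met by $C_i$. The other level-$i$ segments have $2(2^i-n_i)$ child subtrees in total. Let $e_i$ be the number of these subtrees that contain no node of $C_i$.

Each such empty subtree has probability $2^{-i-1}$, and its requests replay the whole parent segment. Hence $R(C_i)\ge e_i2^{-i-1}B^{L-i}$, and the hypothesis gives

$$
2^{-i-1}\,\mathbb E\,e_i\le\frac{\rho}{B-1}\le\frac{\varepsilon}{L}.
$$

By nestedness, $C_i$ has at least $n_j$ checkpoints on each level $j\le i$. It also has one in each of the $2(2^i-n_i)-e_i$ nonempty child subtrees counted above. With $U_i=\sum_{j<i}n_j$, this yields

$$
|C_i|\ge U_{i+1}+2(2^i-n_i)-e_i=2^{i+1}+2U_i-U_{i+1}-e_i .
$$

Divide by $2^{i+1}$, take expectations and sum over $i$. The terms in $U$ telescope. Since $U_0=0$ and $U_L\le2^L-1$,

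$$
\sum_{i<L}\frac{\mathbb E|C_i|}{2^{i+1}}\ \ge\ L-(1-2^{-L})-\varepsilon\ =\ \sum_{i<L}\frac{2^{i+1}-1}{2^{i+1}}-\varepsilon .\qquad∎
$$

### A.3 Least-loss eviction

**Proof of Theorem 4.1.** Put $k_0=2M+\Lambda-1$. If $k_0\ge M_0$, then $R(A_{k_0})=V_{M_0}\le V_M$. Assume $k_0<M_0$, and fix $O$ with $|O|\le M$ and $R(O)=V_M$.

Call $s\in A_k$ *exposed in $A_k$* if, for some $o\in O$, the path from $s$ to $o$ contains no node of $A_k$ other than $s$.

*Step 1: at most $k_0$ nodes are exposed in $A_k$.* A node $o\in O\cap A_k$ exposes only itself. Any other $o\in O$ lies in a component $H$ of $\mathcal T-A_k$, and it exposes exactly the nodes of $A_k$ adjacent to $H$.

At most one of those nodes lies above $H$. If $c(v)$ denotes the number of children of $v$, the number of the others is

$$
\sum_{v\in H}c(v)-(|H|-1)=1+\sum_{v\in H}(c(v)-1).
$$

Summing over $O\cap A_k$ and over the distinct components that meet $O$ gives at most

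$$
2M+\sum_{v\in\mathcal T}\max\{c(v)-1,0\}=2M+\Lambda-1
$$

exposed nodes.

*Step 2: charging the deletions.* For $k=k_0+1,\dots,M_0$ in increasing order, choose $u_k\in A_k$ that is not exposed in $A_k$ and differs from all earlier choices. This is possible because at least $k-k_0$ nodes are unexposed and only $k-k_0-1$ have been chosen. Let $U$ be the set of chosen nodes, and put

$$
\mathcal P_k=\{I\in\mathcal I:\ I\cap A_k=\{u_k\}\}.
$$

These families have three properties.

- The weight $w(\mathcal P_k)$ is the increase in cost caused by deleting $u_k$ from $A_k$. By the eviction rule, it is at least $R(A_{k-1})-R(A_k)$.
- Every $I\in\mathcal P_k$ misses $O$. Otherwise $I$ would contain a path that exposes $u_k$.
- The families are disjoint. For $j<k$, a member of $\mathcal P_j$ contains $u_j\in A_k\setminus\{u_k\}$, so it is not in $\mathcal P_k$.

All members of these families meet $U$ and miss $O$. Therefore

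$$
R(O)-R(O\cup U)\ \ge\sum_{k=k_0+1}^{M_0}w(\mathcal P_k)\ \ge\ R(A_{k_0})-R(A).
$$

Since $|O\cup U|\le M+M_0-k_0\le M_0$, optimality of $A$ gives $R(O\cup U)\ge R(A)$. Hence $R(O)\ge R(A_{k_0})$. ∎

**Proof of Theorem 4.2.** We concatenate $M$ scaled copies of the instance in Remark 1. Let $B$ be a large integer. Copy $j$, for $j=1,\dots,M$, has consecutive segments $X_j,Y_j,Z_j$ with the following lengths and request weights at their last tokens.

| | $X_j$ | $Y_j$ | $Z_j$ |
|---|---|---|---|
| Length | $B^{6j+3}$ | $B^{6j+1}$ | $B^{6j}$ |
| Weight | $B^{-6j}$ | $B^{1-6j}$ | $B^{3-6j}$ |

Replace $Z_M$ by $\Lambda$ parallel segments below the end of $Y_M$, each with the length and weight of $Z_M$. Implied constants below depend only on $M$ and $\Lambda$.

The copies before copy $j$ have total length $O(B^{6j-3})$, so replaying them costs any request of copy $j$ only $O(1)$. Checkpoints at the ends of $Y_1,\dots,Y_M$ therefore give $V_M=O(B^3)$.

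There are $M_0=2M+\Lambda-1$ segments of type $X$ or $Z$. Checkpoints at their ends cost $MB^2$, whereas a set that misses one of these segments costs at least $B^3$. For $B>M$, every optimal set of size $M_0$ thus has exactly one checkpoint in each of them and none in any $Y_j$.

If the checkpoint in $X_j$ is deleted, the request of $Y_j$ replays $X_j$, at cost $B^4$. If a checkpoint in a $Z$-segment of copy $j$ is deleted, the request of that segment replays $Y_j$, again at cost $B^4$. For large $B$, this exceeds $\rho V_M$. ∎

### A.4 Computing the order

**Proof of Theorem 5.** Let $Q_c=\Pr[T\ge c]$, so that $Q_{N+1}=0$. Let $a<b$ be consecutive elements of $G_k\cup\{0,N+1\}$. For $a<c<b$, the gain of $c$ is

$$
(c-a)(Q_c-Q_b)=cQ_c-Q_b\,c-a\,Q_c+aQ_b .
$$

Since $Q$ is nonincreasing, this expression is at most zero for $c\le a$ and for $c\ge b$. We may therefore maximize it over all $c\in\{1,\dots,N\}$. A positive maximum is attained inside the gap. Otherwise every position inside the gap has gain zero, and any of them is a best position.

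The expression is an affine function of the point $(c,Q_c,cQ_c)\in\mathbb R^3$, and these $N$ points do not depend on the gap. We use the standard fact that $N$ points in $\mathbb R^3$ can be preprocessed in $O(N\log N)$ time so that a maximizer of any linear function is found in $O(\log N)$ time [14, 15]. If the points are coplanar, binary search on their planar convex hull suffices.

Keep the best position of each nonempty gap in a priority queue. A greedy step removes one gap and creates at most two, so it takes $O(\log N)$ time. There are $N$ steps. ∎

### A.5 Empirical histograms

**Proof of Theorem 6.** Okamoto's inequalities [16] state that the empirical frequency $\hat q$ of an event of probability $q$, in $n$ independent trials, satisfies

$$
\Pr\bigl[\,|\sqrt{\hat q}-\sqrt q|>x\,\bigr]\le2e^{-nx^2}\qquad(x>0).
$$

There are at most $N^2$ nonempty intervals $J\subseteq\{1,\dots,N\}$. By a union bound, with probability at least $1-\delta$ all of them satisfy $|\sqrt{\hat p(J)}-\sqrt{p(J)}|\le\sqrt\eta$. Assume this event holds.

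For a checkpoint set $C$ and a token $u$, the overlaps that replay $u$ form the possibly empty interval $J_u=\{t\ge u:[u,t]\cap C=\emptyset\}$. For every law $q$,

$$
R_q(C)=\sum_{u=1}^Nq(J_u).
$$

Thus $\sqrt{R_q(C)}$ is the Euclidean norm of the vector $(\sqrt{q(J_u)})_{u=1}^N$. The triangle inequality gives

$$
\Bigl|\sqrt{R_{\hat p}(C)}-\sqrt{R_p(C)}\Bigr|\le\sqrt{N\eta}\qquad\text{for every }C.
$$

Let $O$ be optimal for $p$ at budget $M$. Let $\widehat C$ be either $\widehat G_{2M-1}$ or an optimal $M$-checkpoint set for $\hat p$. In both cases $R_{\hat p}(\widehat C)\le R_{\hat p}(O)$, by Theorem 1 in the first case. Applying the last display to $\widehat C$ and to $O$ proves the first bound.

Checkpoints at the multiples of $\lfloor N/(M+1)\rfloor+1$ use at most $M$ slots and leave at most $N/(M+1)$ tokens to replay. Hence $V_M\le N/(M+1)$, and squaring the first bound gives the second. ∎
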